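# Simulated Annealing for the Generalised Langevin Equation with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing based on the generalised Langevin equation with a completely monotone memory kernel $K$. The kernel may tend to zero arbitrarily slowly, so the dynamics need not have a finite-dimensional Markovian form. We prove convergence to the global minimum whenever the cooling constant exceeds the depth of the deepest non-global well. If $K(t)\ln t\to0$, the probability of missing the minimum by more than $\delta$ at temperature $T_t$ is at most $\exp(-(\delta-o(1))/T_t)$. An example shows that this condition on $K$ cannot be weakened. For power-law or faster decay of $K$, and cooling above the critical height, we prove a matching lower bound. These results extend and sharpen the main theorem of Chak, Kantas and Pavliotis.

## 1 Introduction

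The minimisation of a nonconvex function $U:\mathbb R^n\to\mathbb R$ is a basic task in statistics, machine learning and molecular simulation. Simulated annealing approaches it by running a sampler of $e^{-U/T}dx$ while the temperature $T=T_t$ is slowly lowered. The classical sampler is the overdamped diffusion
$$dX_t=-\nabla U(X_t)\,dt+\sqrt{2T_t}\,dW_t. \tag{1.1}$$
It succeeds for $T_t=E/\ln t$ when $E$ exceeds a barrier height of $U$ [2, 9, 13]. For finite Markov chains, Hajek [5] identified the threshold as the depth of the deepest non-global well. Underdamped dynamics are treated in [14, 11, 7].

Chak, Kantas and Pavliotis [1] introduced memory into the algorithm through the system
$$\begin{aligned}dX_t&=Y_t\,dt,\qquad dY_t=(-\nabla U(X_t)+\lambda^\top Z_t)\,dt,\\ dZ_t&=-(\lambda Y_t+T_t^{-1}AZ_t)\,dt+\sqrt{2A}\,dW_t.\end{aligned} \tag{1.2}$$
Here $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $\lambda\in\mathbb R^{m\times n}$ has rank $n$. Let $\hat E$ be the exponential growth rate in their log-Sobolev constant. For $E>\hat E$ their main theorem gives convergence in probability and, when $T_t=E/\ln t$,
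$$\mathbb P(U(X_t)>\min U+\delta)\le t^{-\min\{(1-\hat E/E)/2,\ \delta/E\}+o(1)}. \tag{1.3}$$
Wang and Zhu [16] recently obtained the same exponent for a variant with fixed friction and decreasing noise, and for its discretisations. Journel and Monmarché [11] remark that their qualitative results for more general potentials should carry over to (1.2). See also [17] for tail exponents of annealing on singular landscapes.

With finitely many auxiliary variables, the memory decays exponentially. Many uses of the generalised Langevin equation involve kernels that decay like $t^{-\gamma}$ instead. At fixed temperature, with $n=1$ and an additional viscous friction, uniqueness of the stationary state was proved for $\gamma>1$ in [3] and for $\gamma>1/2$ in [8]. We know of no annealing result for such kernels.

In this paper the kernel is
$$K(\ell)=\int_{(0,\infty)}e^{-a\ell}\rho(da),\qquad k(\ell)=\operatorname{Tr}K(\ell), \tag{1.4}$$
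where $\rho$ is a measure with values in the symmetric positive semidefinite $n\times n$ matrices. Fix $\sigma\ge0$ and put $\theta_t=T_t^{-\sigma}$ and $\Theta_t=\int_0^t\theta_s\,ds$. We consider
$$\dot X_t=Y_t,\qquad \dot Y_t=-\nabla U(X_t)-\int_0^tK(\Theta_t-\Theta_s)Y_s\,ds+F_t+G(\Theta_t), \tag{1.5}$$
$$F_t=\int_{[0,t]\times(0,\infty)}\sqrt{2a\theta_sT_s}\;e^{-a(\Theta_t-\Theta_s)}B(ds,da). \tag{1.6}$$
Here $B$ is an $\mathbb R^n$-valued Gaussian white noise with covariance $ds\,\rho(da)$, and $G$ is the force due to the initial state of the heat bath.

Two cases explain this definition. If $\sigma=1$, $K(\ell)=\lambda^\top e^{-A\ell}\lambda$ and $G(\ell)=\lambda^\top e^{-A\ell}Z_0$, then (1.5) is (1.2) with $Z$ eliminated. If $\sigma=0$, the friction kernel is fixed and only the noise is cooled, as in [16]. In the latter case, for constant $T$ and a bath initially at that temperature, the total force has covariance $TK(|t-s|)$. This is the fluctuation-dissipation relation.

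Two things prevent a direct use of the method of [1]. The bath has no spectral gap. Moreover, with infinitely many modes, its Gibbs measures at different temperatures are mutually singular, so relative entropy with respect to the instantaneous Gibbs measure is not available.

### 1.1 Contributions and organisation of the paper

- Theorem 4 shows that annealing with (1.5) converges however slowly $K$ tends to zero. The cooling constant need only exceed Hajek's depth, and $U$ may have degenerate or infinitely many local minima.
- If $k(t)\ln t\to0$, the exponent in (1.3) improves to $\delta/E$. A matching lower bound holds for power-law or faster decay when $E$ exceeds the critical height. In particular, $\delta/E$ is the exact exponent under the hypotheses of [1].
- Proposition 5 shows that neither $k(t)\to0$ nor $k(t)\ln t\to0$ can be weakened in the respective statement.

The proof restarts the bath from zero at time $t-t^{1-\mu}$, for a small $\mu>0$. It then compares the process with an explicit measure in which each mode has only partly warmed up. For this measure we prove a hypercontractive estimate that is uniform in the number of modes and in the smallest relaxation rate.

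Several ingredients are borrowed. Distorted functionals come from [15, 14, 1], and our Lyapunov function is adapted from [1]. Differentiating a norm with a moving exponent is Gross's argument [4]; a version for underdamped dynamics appears in [12]. The path argument and the use of $L^p$ bounds in annealing go back to [9]. We also use a gradient estimate in the style of Hamilton [6] and a Feynman–Kac relation of Jarzynski type [10].

Section 2 contains the assumptions and the main theorem. Section 3 gives an explicit example, Section 4 the proofs, and Section 5 some open questions. The lower bound is proved in Appendix A.

## 2 Main Result

We normalise $\min U=0$.

**Assumption 1.** $U\in C^2(\mathbb R^n)$ has bounded Hessian, and for some $r_1,U_g>0$,
$$x\cdot\nabla U(x)\ge r_1|x|^2-U_g. \tag{2.1}$$

Let $\mathsf H(x,x')$ be the infimum, over continuous paths from $x$ to $x'$, of the maximum of $U$ along the path. Fix a global minimiser $x_*$ and define
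$$D=\sup_x\Big(\inf_{x':\,U(x')=0}\mathsf H(x,x')-U(x)\Big),\qquad D_*=\sup_x\big(\mathsf H(x,x_*)-U(x)\big). \tag{2.2}$$
These are Hajek's depth and the critical height. They are finite by (2.1). We have $D\le D_*$, with equality if the global minimiser is unique.

**Assumption 2.** $K$ has the form (1.4), $K(0)$ is positive definite, and $\int(1+a)\operatorname{Tr}\rho(da)<\infty$.

Examples are $(1+\ell)^{-\gamma}I$ and $(\ln(e+\ell))^{-\gamma}I$, for any $\gamma>0$.

**Assumption 3.** The schedule $T:[0,\infty)\to(0,\infty)$ is $C^1$ and tends to zero. For some $E>D$ and all large $t$, we have $T_t\ge E/\ln t$ and $|\dot T_t|\le C/t$.

**Assumption 4.** $(X_0,Y_0,G)$ is independent of $B$, and one of the following holds.

(a) $K(\ell)=\lambda^\top e^{-A\ell}\lambda$ and $G(\ell)=\lambda^\top e^{-A\ell}Z_0$, with $A,\lambda$ as in (1.2), and $(X_0,Y_0,Z_0)$ has a finite second moment.

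(b) $\mathbb E\exp(c|X_0|^2+c|Y_0|^2)<\infty$ for some $c>0$, and $G$ is a centred Gaussian process with covariance $T_{\rm in}K(\ell+\ell')$ for some $T_{\rm in}\ge0$.

In case (b) the bath starts at temperature $T_{\rm in}$. In both cases (1.5) is a Volterra equation with Lipschitz coefficients and continuous forcing, so it has a unique global solution. Let $\mathcal F_t$ be generated by the initial data and by $B$ up to time $t$.

**Remark.** The hypotheses of [1] imply Assumptions 1–3 and 4(a), with $E>\hat E\ge D_*$. (There too, $r_1$ must be positive.) In their Morse case, $\hat E=D_*$. In their other case, $U$ is a convex quadratic plus a function of oscillation at most $\hat E$, and straight paths give $D_*\le\hat E$.

We now describe the restart. Fix $\mu\in(0,1/8]$ with $D<(1-5\mu)E$. If $E>D_*$, require also $D_*<(1-5\mu)E$. For large $t$ put
$$\tau=t^{1-\mu},\quad\tau_1=t^{1-2\mu},\quad\tau_0=t^{1-3\mu},\quad t_0=t-\tau,\quad R=t^{\mu/400}. \tag{2.3}$$
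On the window $[t_0,t]$ we reset the clock. Thus, for $r\in[0,\tau]$, the symbols $T_r,\theta_r,\Theta_r,F_r$ refer to the shifted schedule and the shifted noise, and $\beta_r=1/T_r$. Integrating the memory term by parts shows that $(x_r,y_r)=(X_{t_0+r},Y_{t_0+r})$ solves
$$\dot x_r=y_r,\qquad\dot y_r=-\nabla U(x_r)-K(0)x_r-\int_0^rK'(\Theta_r-\Theta_s)\theta_sx_s\,ds+F_r+f_r. \tag{2.4}$$
The force $f\in C([0,\tau])\cap C^1((0,\tau])$ collects everything left by the past, and is written out in Section 4.7. It is $\mathcal F_{t_0}$-measurable, while the restarted noise is independent of $\mathcal F_{t_0}$.

We consider data satisfying
$$|x_0|+|y_0|+|f_0|+\int_0^\tau|\dot f_r|\,dr\le R, \tag{2.5}$$
and measure the late part of $f$ by
$$b_r=|f_r|+r|\dot f_r|,\qquad \bar b_s^{\,2}=|f_s|^2+\int_{\tau_0}^sb_r^2\Big(\frac rs\Big)^{1/80}\frac{dr}r. \tag{2.6}$$

The theorem rests on three propositions, all under Assumptions 1–4.

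**Proposition 1.** For each $\varepsilon\in(0,1/2]$ there is $C_\varepsilon$ such that, for all large $t$ and all deterministic data satisfying (2.5),
$$\mathbb E\exp\Big((1-\varepsilon)\beta_\tau\min\{U(x_\tau),\sqrt R\}\Big)\le\exp\Big(\beta_\tau(2\varepsilon+C_\varepsilon\bar b_\tau^{\,2})\Big).$$

**Proposition 2.** There are events $\mathcal G_t\in\mathcal F_{t_0}$ on which (2.5) holds, with $\mathbb P(\mathcal G_t^c)=O(t^{-N})$ for every $N$. Moreover, for all large $t$, all $p\ge2$ and all $r\in[\tau_0,\tau]$,
$$\|\mathbf 1_{\mathcal G_t}b_r\|_{L^p(\mathbb P)}\le C\Big(p\,k(\sqrt t)+\sqrt{p\,k(\sqrt t)}\Big).$$

**Proposition 3.** Suppose that $E>D_*$ and $k(\ell)=O(\ell^{-\gamma})$ for some $\gamma>0$. Let $\delta,\alpha,\gamma'>0$. For all large $t$ and all deterministic data satisfying (2.5) and $\int_{\tau_0}^\tau b_r^2\,dr/r\le t^{-\gamma'}$,
$$\mathbb P(U(x_\tau)>\delta)\ge e^{-(\delta+\alpha)\beta_\tau}.$$

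We return to the original clock for the main result.

**Theorem 4.** Let Assumptions 1–4 hold, and let $\delta>0$.

(i) For each $\alpha>0$ there is $c>0$ such that, for all large $t$,
$$\mathbb P(U(X_t)>\min U+\delta)\le e^{-(\delta-\alpha)/T_t}+e^{-c/k(\sqrt t)}. \tag{2.7}$$
In particular, $U(X_t)\to\min U$ in probability.

(ii) If $k(t)\ln t\to0$, then
$$\limsup_{t\to\infty}T_t\ln\mathbb P(U(X_t)>\min U+\delta)\le-\delta. \tag{2.8}$$

(iii) If $k(t)=O(t^{-\gamma})$ for some $\gamma>0$, and $E>D_*$, then
$$\lim_{t\to\infty}T_t\ln\mathbb P(U(X_t)>\min U+\delta)=-\delta. \tag{2.9}$$
For $T_t=E/\ln t$, the probability is therefore $t^{-\delta/E+o(1)}$.

*Proof.* By Proposition 1 and Markov's inequality, there is $\eta>0$ such that, for large $t$,
$$\mathbb P(U(X_t)>\delta\mid\mathcal F_{t_0})\le\tfrac12e^{-(\delta-\alpha)/T_t}\quad\text{on }\mathcal G_t\cap\{\bar b_\tau\le\eta\}.$$
By Minkowski's inequality, the bound of Proposition 2 also holds for $\bar b_\tau$. Take $p=c/k(\sqrt t)$, with $c$ so small that $\|\mathbf 1_{\mathcal G_t}\bar b_\tau\|_p\le\eta/e$. Then $\mathbb P(\mathcal G_t\cap\{\bar b_\tau>\eta\})\le e^{-p}$. Finally, $\mathbb P(\mathcal G_t^c)=o(e^{-\delta/T_t})$, because $1/T_t\le(\ln t)/E$. This proves (i).

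Under the hypothesis of (ii), the last term of (2.7) decays faster than any power of $t$, which gives (2.8).

Under the hypothesis of (iii), Proposition 2 gives $\mathbb E[\mathbf 1_{\mathcal G_t}\int_{\tau_0}^\tau b_r^2\,dr/r]=O(t^{-\gamma/2}\ln t)$. So the data satisfy the conditions of Proposition 3, with $\gamma'=\gamma/4$, with probability tending to one. This gives the lower bound in (2.9). ∎

## 3 An explicit example

Slow modes of the bath keep their initial heat for a long time. The quadratic case shows that this effect makes the kernel conditions in Theorem 4(i) and (ii) necessary.

**Proposition 5.** Let $n=1$, $U(x)=x^2/2$, $\sigma=0$, $T_t=1/\ln(e+t)$ and $X_0=Y_0=0$. Let $G$ be as in Assumption 4(b), with $T_{\rm in}>0$.

(i) If a positive constant is added to $K$, then $X_t$ does not tend to $0$ in probability.

(ii) If $\limsup K(t)\ln t>0$, then (2.8) fails for every $\delta$ once $T_{\rm in}$ is large enough. If this upper limit is infinite, then for every $T_{\rm in}>0$ the error probability is not $O(t^{-\gamma})$ for any $\gamma>0$.

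*Proof.* By linearity, $X$ is a sum of independent centred Gaussian responses to $F$ and to $G$. The response $\xi$ to $G$ solves
$$\ddot\xi_t+(1+K(0))\xi_t+\int_0^tK'(t-s)\xi_s\,ds=G(t).$$
Put $\omega_t=1$ in case (i) and $\omega_t=\ln(e+t)$ in case (ii). Let $S=\limsup\sqrt{\omega_t}\,\|\xi_t\|_2$. We claim that
$$T_{\rm in}\limsup K(t)\omega_t\le CS^2,$$
with $C$ depending only on $K(0)$. We may assume $S<\infty$.

Split the memory integral at $s=\sqrt t$. Since $|K'(\ell)|\le K(0)/\ell$ and $\int_0^\infty|K'|\le K(0)$, its $L^2$ norm is at most $O(t^{-1/2})+C(S+o(1))\omega_t^{-1/2}$. Now integrate the equation against $\chi(\cdot-t)$, where $\chi$ is a smooth probability density supported in $(0,1)$, and move both derivatives onto $\chi$. The left side has $L^2$ norm at most $C(S+o(1))\omega_t^{-1/2}$. The right side has variance at least $T_{\rm in}K(2t+2)$. This proves the claim.

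In case (i) it follows that $S>0$, which excludes convergence of the Gaussian variables $X_t$ to zero. In case (ii), the Gaussian bound $\mathbb P(U(X_t)>\delta)\ge c\exp(-2\delta/\|\xi_t\|_2^2)$ shows that the left side of (2.8) is at least $-2\delta/S^2$. Both assertions follow. ∎

## 4 Proofs

### 4.1 Notation and preliminaries

The positive constants $c,C$ may change from line to line. They do not depend on $t$, $r$, $p$ or the data in (2.4). The symbol $o(1)$ refers to $t\to\infty$, with the same uniformity. Assumption 1 gives
$$c|x|^2-C\le U(x)\le C(1+|x|^2),\qquad|\nabla U(x)|\le C(1+|x|).$$

We first reduce to finitely many modes. Choose $a_1>0$ and $a_2$ such that $\rho([a_1,a_2-1])$ is positive definite. For integers $j\ge a_2$, define $\rho_j$ by restricting $\rho$ to $(0,j]$ and moving the mass at $a$ to $\lceil ja\rceil/j$. Uniformly in $j$,
$$k_j\le k,\qquad\int a\operatorname{Tr}\rho_j(da)\le C,\qquad\rho_j([a_1,a_2])\ge cI. \tag{4.1}$$
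In particular, $\operatorname{Tr}\rho_j((0,a])\le e\,k(1/a)$. Also $K_j\to K$ and $K_j'\to K'$ locally uniformly.

Each of the corresponding noises has bounded variance and satisfies $\mathbb E|F_s-F_{s'}|^2\le C|\Theta_s-\Theta_{s'}|$. Their covariances converge, so they converge in law in the space of continuous paths. Dudley's bound and Gaussian concentration give, for $p\ge2$ and $t\ge2$,
$$\Big\|\sup_{s\le t}|F_s|\Big\|_p\le C\sqrt{p\ln t}. \tag{4.2}$$
The same bound holds for the restarted noise, and for $G(\Theta_s)$ in case (b).

Let $U_j$ be a symmetric mollification of $U$, normalised to have minimum zero. It satisfies Assumption 1 uniformly in $j$ and has bounded derivatives of every order at least two. Moreover $|U_j-U|+|\nabla U_j-\nabla U|\to0$ uniformly. By Grönwall's inequality, the solutions of (2.4) for $(\rho_j,U_j)$ converge in law to the solution for $(\rho,U)$.

It therefore suffices to bound expectations of bounded continuous functions of $x_\tau$ for $(\rho_j,U_j)$, uniformly in large $j$. The kernel will enter only through (4.1). The depths will enter only through Lemma 10, whose statement allows for the perturbation from $U$ to $U_j$. In Sections 4.2–4.6 and Appendix A we work with these approximations and omit $j$.

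Write $\rho=\sum_i\rho_i\delta_{a^{(i)}}$. Let $A$ be the diagonal matrix with blocks $a^{(i)}I_n$, and let $\lambda$ be the column of blocks $\rho_i^{1/2}$. Then $K(\ell)=\lambda^\top e^{-A\ell}\lambda$. The matrix $N=\mathbf 1_{[a_1,a_2]}(A)\lambda\,\rho([a_1,a_2])^{-1}$ satisfies
$$N^\top\lambda=I,\qquad|N|+|\lambda|\le C,\qquad|N^\top z|+|N^\top Az|+|\lambda^\top Az|\le C|A^{1/2}z|. \tag{4.3}$$

Equation (2.4) is now equivalent in law to a diffusion $\zeta_r=(x_r,y_r,w_r)$ with $w_0=0$:
$$\begin{aligned}dx&=y\,dr,\qquad dy=(-\nabla U(x)-\lambda^\top\lambda x+\lambda^\top w+f_r)\,dr,\\ dw&=-\theta_rA(w-\lambda x)\,dr+\sqrt{2\theta_rT_rA}\,dW.\end{aligned} \tag{4.4}$$
Let $L$ be its generator. Its carré du champ is $\Gamma(g,h)=\theta T\,\nabla_wg\cdot A\nabla_wh$, and we write $\Gamma(g)=\Gamma(g,g)$.

In a computation at a fixed time $r$, we omit the subscript from $T,\beta,\theta$. On the window, for large $t$,
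$$\theta\ge1,\qquad1\le\beta\le(\ln t)/E,\qquad|\dot T|\le C/t.$$
Hence $T,\beta,\theta$ are constant there up to a factor $1+o(1)$. Also $\beta\to\infty$ as $t\to\infty$.

### 4.2 Auxiliary results

Let $w^0$ solve the last equation of (4.4) with $x=0$ and $w^0_0=0$. Its law is $\gamma_r=\mathcal N(0,\Sigma_r)$, where
$$\dot\Sigma=2\theta A(TI-\Sigma),\qquad\Sigma_0=0.$$
Put $M_r=r\theta A(I-T\Sigma_r^{-1})$. Let $\Pi$ be the projection onto the slow modes, those with $a\le t^{-\mu}$. All these matrices are diagonal.

**Lemma 6.** For large $t$ and $r\in(0,\tau]$,
$$\Sigma_r\le2TI,\qquad\Sigma_r\le4r\theta TA,\qquad|M_r|\le C. \tag{4.5}$$
For $r\in[\tau_0,\tau]$,
$$|M_r\lambda|^2+|(I-\beta\Sigma_r)\lambda|^2+|\Pi\lambda|^2\le C\big(k(t^\mu)+t^{-\mu}\big)=o(1). \tag{4.6}$$

*Proof.* On a mode with rate $a$ we have $\Sigma_r=(1+o(1))T_r(1-e^{-2a\Theta_r})$. This gives the first two bounds. Furthermore,
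$$T_r-\Sigma_r=T_0e^{-2a\Theta_r}+\int_0^re^{-2a(\Theta_r-\Theta_s)}\dot T_s\,ds.$$
The integral has modulus at most $Ct^{-1}\min\{r,(1-e^{-2a\Theta_r})/(a\theta)\}$. Since $z/(e^{2z}-1)\le e^{-z}$ for $z>0$, on this mode
$$|M_r|+|1-\beta\Sigma_r|\le C(e^{-a\Theta_r}+\beta r/t).$$
This bounds $|M_r|$. Squaring and integrating against $\operatorname{Tr}\rho$ bounds the first two terms of (4.6). The third is at most $e\,k(t^\mu)$. ∎

Our reference measure, which is not normalised, is
$$\nu_r=e^{-\beta H_r}dx\,dy\,\gamma_r(dw),\qquad H_r=U(x)+\tfrac12|y|^2+\tfrac12|\lambda x|^2-w\cdot\lambda x-f_r\cdot x.$$
Its $x$-marginal has density $(2\pi T)^{n/2}e^{-\beta U_r}$, where
$$U_r(x)=U(x)-f_r\cdot x+\tfrac12x\cdot\lambda^\top(I-\beta\Sigma_r)\lambda x.$$
Given $x$, the variables $y$ and $w$ are independent, with laws $\mathcal N(0,TI)$ and $\mathcal N(\beta\Sigma_r\lambda x,\Sigma_r)$.

Let $\mathcal Z_r$ be the total mass of $\nu_r$. By (4.6), for each $\varepsilon>0$, large $t$ and $r\in[\tau_0,\tau]$,
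$$|U_r-U|\le\varepsilon(1+U)+C_\varepsilon|f_r|^2,\qquad\mathcal Z_r\le e^{\beta(\varepsilon+C_\varepsilon|f_r|^2)}. \tag{4.7}$$

The failure of $\nu_r$ to solve the Fokker–Planck equation is measured by
$$V_r=\frac\beta r\,x\cdot\lambda^\top M_rw+\dot\beta H_r-\beta\dot f_r\cdot x. \tag{4.8}$$
This function involves $w$ only through two vectors in $\mathbb R^n$. That is why the number of modes will not appear in our estimates.

**Lemma 7.** Let $\psi_r$ be $C^1$ in time and bounded, with bounded spatial derivatives of orders one and two, and with a time derivative of polynomial growth. On $[\tau_0,\tau]$,
$$\frac d{dr}\int\psi_r\,d\nu_r=\int(\partial_r+L-V_r)\psi_r\,d\nu_r. \tag{4.9}$$
For $0<r_0<r\le\tau$ and measurable $\psi\ge0$,
$$\int\mathbb E\Big[\psi(\zeta_r)e^{-\int_{r_0}^rV_s(\zeta_s)ds}\,\Big|\,\zeta_{r_0}=\zeta\Big]\nu_{r_0}(d\zeta)\le\int\psi\,d\nu_r. \tag{4.10}$$

*Proof.* Identify measures with their densities, and let $L^\dagger$ be the Lebesgue adjoint of $L$. The $(x,y)$ part of (4.4) is the Hamiltonian flow of $H_r$ at fixed $w$, so it contributes nothing to $L^\dagger\nu_r$. Since $\nabla_w\nu_r=(\beta\lambda x-\Sigma_r^{-1}w)\nu_r$,
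$$L^\dagger\nu_r=\theta\operatorname{div}_w\big(A(I-T\Sigma_r^{-1})w\,\nu_r\big)=e^{-\beta H_r}\partial_r\gamma_r+\frac\beta r(x\cdot\lambda^\top M_rw)\nu_r.$$
Thus $L^\dagger\nu_r-\partial_r\nu_r=V_r\nu_r$. For $r\ge\tau_0$ the density has Gaussian tails, and integration by parts gives (4.9).

The noise in (4.4) is additive, and the drift is globally Lipschitz with divergence $-\theta\operatorname{Tr}A$. The flow from $r_0$ to $r$ is therefore a diffeomorphism with Jacobian $e^{-(\Theta_r-\Theta_{r_0})\operatorname{Tr}A}$. Its inverse is given by the diffusion $\hat\zeta_s$ with opposite drift, driven by the reversed noise. By Itô's formula and the identity just proved,
$$\nu_{r-s}(\hat\zeta_s)\exp\int_0^s\big(\theta_{r-s'}\operatorname{Tr}A-V_{r-s'}(\hat\zeta_{s'})\big)ds'$$
is a nonnegative local martingale. Its expectation at $s=r-r_0$ is at most $\nu_r(\hat\zeta_0)$. Changing variables by the flow in the left side of (4.10) now proves that inequality. ∎

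### 4.3 Lyapunov function

**Lemma 8.** Suppose that $c\le\theta\le\bar\theta$ on $[0,t']$, where $\bar\theta\ge1$. Let $\Phi$ be continuous, and let
$$\dot x=y,\qquad\dot y=-\nabla U(x)+\lambda^\top z+\Phi,\qquad\dot z=-\lambda y-\theta Az.$$
If $z_0=0$, then
$$\sup_{[0,t']}(|x|+|y|)\le C\Big(1+|x_0|+|y_0|+\bar\theta\sup_{[0,t']}|\Phi|\Big). \tag{4.11}$$
For any $z_0$, with constants now allowed to depend on $(A,\lambda)$,
$$|(x,y,z)_{t'}|\le C\Big(1+e^{-ct'/\bar\theta}|(x,y,z)_0|+\bar\theta\sup_{[0,t']}|\Phi|\Big).$$

When $z_0=0$, the term $\lambda^\top z$ is the memory term of (1.5). So (4.11) passes to general $\rho$ by Section 4.1.

*Proof.* For $\kappa=\kappa_0/\bar\theta$ with $\kappa_0$ small, put
$$\mathcal V=U(x)+\tfrac12|y|^2+\tfrac12|z|^2+\kappa\big(y\cdot N^\top z+\tfrac12x\cdot y\big).$$
Then $c|(x,y,z)|^2-C\le\mathcal V\le C(1+|(x,y,z)|^2)$, and
$$\dot{\mathcal V}=y\cdot\Phi-\theta|A^{1/2}z|^2+\kappa\Big[-\tfrac12|y|^2-\theta y\cdot N^\top Az+(N^\top z+\tfrac12x)\cdot(-\nabla U+\lambda^\top z+\Phi)\Big].$$
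By (2.1), (4.3) and Young's inequality,
$$\dot{\mathcal V}\le-\tfrac\theta2|A^{1/2}z|^2-c\kappa\mathcal V+C\kappa(1+|z|^2)+C|\Phi|^2/\kappa.$$

Let $z_0=0$ and $S=\sup_{[0,t']}|x|$. Solving for $z$ and integrating by parts bounds its $i$th block by $2|\rho_i^{1/2}|S$. Hence, for any $a_0>0$,
$$|z|^2\le a_0^{-1}|A^{1/2}z|^2+4e\,k(1/a_0)S^2.$$
If $\kappa_0$ is small in terms of $a_0$, the dissipation absorbs the first term. Grönwall's inequality then gives
$$|(x,y,z)_s|^2\le C\Big(1+e^{-c\kappa s}|(x,y,z)_0|^2+k(1/a_0)S^2+\kappa^{-2}\sup|\Phi|^2\Big),$$
with $C$ independent of $a_0$. Choosing $a_0$ with $Ck(1/a_0)\le1/2$ proves (4.11).

For the second assertion, take $a_0$ below the spectrum of $A$. The term in $S$ is then absent, for any $z_0$. ∎

### 4.4 Form of the distorted norm

Define
$$Pv=(N^\top\nabla_wv,\ \nabla_yv,\ \nabla_xv)\in\mathbb R^{3n},\qquad\mathcal E_r(g)=r\int\big(\Gamma(g)+t^{-\mu}|\nabla_{x,y}g|^2\big)d\nu_r.$$
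Call $\varphi>0$ *admissible* if it is smooth with bounded derivatives, $|\ln\varphi|\le R$ and $|P\ln\varphi|\le R$. For such $\varphi$ and $s\in[\tau_1,\tau]$, put
$$u_r(\zeta)=\mathbb E[\varphi(\zeta_s)\mid\zeta_r=\zeta],\qquad v=\ln u,\qquad0\le r\le s.$$
The drift in (4.4) has bounded spatial derivatives of all positive orders. Therefore $u$ and $v$ have bounded spatial derivatives, and $(\partial_r+L)u=0$. This justifies the uses of Itô's formula and (4.9) below.

**Lemma 9.** There is a positive definite quadratic form $Q$ on $\mathbb R^{3n}$, independent of $t$, such that for large $t$,
$$Q(Pv)\le\sup Q(P\ln\varphi)+C\theta\beta\operatorname{osc}(\ln\varphi)\le CR^2. \tag{4.12}$$
Fix $\varepsilon>0$. For large $t$ and any constant $q\in[1+\varepsilon,t^{\mu/4}]$, the function $\Psi=u^q(1+R^{-3}Q(Pv))$ satisfies $u^q\le\Psi\le2u^q$ and
$$\int(\partial_r+L)\Psi\,d\nu_r\ge\frac{q-1}{qr}\,\mathcal E_r(u^{q/2}),\qquad r\in[\tau_0,s]. \tag{4.13}$$

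*Proof.* Write $Pv=(P_1,P_2,P_3)$ and $d=|A^{1/2}\nabla_wv|$. Differentiating $(\partial_r+L)v=-\Gamma(v)$ gives $(\partial_r+L)Pv=P'-2\Gamma(v,Pv)$, where
$$P'=\big(-P_2+\theta N^\top A\nabla_wv,\ \ -P_3,\ \ (\nabla^2U+\lambda^\top\lambda)P_2-\theta\lambda^\top A\nabla_wv\big).$$

The matrix
$$\mathsf A=\begin{pmatrix}3&-1&0\\3&0&-1\\1&0&0\end{pmatrix}\otimes I_n$$
has $1$ as its only eigenvalue. So there is a positive definite $\mathsf S$ with $\mathsf S\mathsf A+\mathsf A^\top\mathsf S=2I$. For $l\ge1$, let $\tilde P=(P_1,P_2/l,P_3/l^2)$, and scale $P'$ in the same way. By (4.3), which also gives $|P_1|\le Cd$,
$$|\tilde P'-l\mathsf A\tilde P|\le C(l\theta d+|\tilde P|/l).$$
For a large fixed $l$, it follows that $2\tilde P\cdot\mathsf S\tilde P'\ge l|\tilde P|^2-Cl\theta^2d^2$.

Set $Q(Pv)=l^3\tilde P\cdot\mathsf S\tilde P$ and abbreviate this function to $Q$. Since $\theta^2d^2=\theta\beta\Gamma(v)$,
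$$(\partial_r+L)Q\ge|Pv|^2-\kappa\Gamma(v)-2\Gamma(v,Q)+2\Gamma_Q. \tag{4.14}$$
Here $\kappa=C\sup_r\theta_r\beta_r$ and $\Gamma_Q=\theta T\sum_iA_{ii}Q(\partial_{w_i}Pv)$. By the Cauchy–Schwarz inequality, $\Gamma(Q)\le4Q\Gamma_Q$.

From (4.14) we get $(\partial_r+L)(uQ)\ge-\kappa u\Gamma(v)$. Also $(\partial_r+L)(uv)=u\Gamma(v)$. Thus $u(Q+\kappa v)$, evaluated along $\zeta_r$, is a bounded submartingale. Comparing with its terminal value gives (4.12).

Finally, the product rule and (4.14) give
$$u^{-q}(\partial_r+L)\Psi\ge q(q-1)\Gamma(v)+R^{-3}\big(|Pv|^2-\kappa\Gamma(v)+2(q-1)\Gamma(v,Q)+2\Gamma_Q\big).$$
The last two terms in the bracket sum to at least $-2(q-1)^2Q\,\Gamma(v)$. Both $R^{-3}Q$ and $R^{-3}\kappa$ are $o(1)$, so
$$(\partial_r+L)\Psi\ge u^q\big(\tfrac12q(q-1)\Gamma(v)+R^{-3}|Pv|^2\big).$$
This implies (4.13), because $\nabla u^{q/2}=\frac q2u^{q/2}\nabla v$ and $R^3q^2\le t^\mu$. ∎

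### 4.5 Log-Sobolev inequality

We begin with an estimate in the position variable that allows for a tilt of the potential.

**Lemma 10.** For each $\varepsilon>0$ there are $\eta\in(0,1)$ and $C_\varepsilon$ with the following property. Let $\beta\ge C_\varepsilon$ and $d\ge0$. Let $\tilde U\in C^1$ satisfy $|\nabla\tilde U-\nabla U|\le d+\eta|x|$, and let $\pi$ be the probability measure proportional to $e^{-\beta\tilde U}$. Then, for $g\in C_b^1$,
$$\int Ug^2d\pi\le(\varepsilon+C_\varepsilon d^2)\int g^2d\pi+e^{(D+\varepsilon)\beta}\int|\nabla g|^2d\pi. \tag{4.15}$$
If $d\le\eta$, then also
$$\operatorname{Var}_\pi(g)\le e^{(D_*+\varepsilon)\beta}\int|\nabla g|^2d\pi. \tag{4.16}$$

*Proof.* Integrals without a stated measure are with respect to $\pi$. If $\eta\le r_1/4$, then $x\cdot\nabla\tilde U\ge r_1|x|^2/2-C(1+d^2)$. Integration by parts gives $\beta\int(x\cdot\nabla\tilde U)g^2=\int(ng^2+2g\,x\cdot\nabla g)$. Hence
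$$\int|x|^2g^2\le C(1+d^2)\int g^2+C\int|\nabla g|^2. \tag{4.17}$$
This proves (4.15) when $d>\eta$, whatever value of $\eta$ is chosen below.

Let $d\le\eta$. By (4.17), for a large closed ball $\mathcal B$ containing $\{U\le\varepsilon\}$ in its interior,
$$\int_{\mathcal B^c}(1+|x|^2)g^2\le C\int_{\mathcal B}g^2+C\int|\nabla g|^2. \tag{4.18}$$
Apply this to $\chi g$, where $\chi$ is smooth, vanishes on $\{U\le\varepsilon\}$ and equals one outside $\mathcal B$. With $\mathcal K=\mathcal B\cap\{U\ge\varepsilon\}$, we obtain
$$\int Ug^2\le\varepsilon\int g^2+C_\varepsilon\int_{\mathcal K}g^2+C_\varepsilon\int|\nabla g|^2.$$

For each $x\in\mathcal K$, choose a polygonal path $\omega:[0,1]\to\mathbb R^n$ from $x$ to a global minimiser, along which $U\le U(x)+D+\varepsilon/8$. Choose a radius such that translations of the path by at most that distance change $U$ by at most $\varepsilon/8$. For each such translation $z$,
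$$g(x+z)^2\le2g(\omega_1+z)^2+2\int_0^1|\nabla g(\omega_s+z)|^2|\dot\omega_s|^2ds. \tag{4.19}$$
Finitely many of the resulting balls cover $\mathcal K$. Take $\eta$ so small that $\tilde U-U$ has oscillation at most $\varepsilon/8$ on a ball containing all the corresponding translated paths. Then
$$\tilde U(x+z)-\tilde U(\omega_1+z)\ge\varepsilon/2,\qquad\tilde U(\omega_s+z)-\tilde U(x+z)\le D+\varepsilon/2.$$
Multiply (4.19) by $e^{-\beta\tilde U(x+z)}$, integrate in $z$, and sum over the cover. This gives
$$\int_{\mathcal K}g^2\le C_\varepsilon e^{-\varepsilon\beta/2}\int g^2+C_\varepsilon e^{(D+\varepsilon/2)\beta}\int|\nabla g|^2.$$
For large $\beta$, (4.15) follows with $2\varepsilon$ in place of $\varepsilon$, which suffices.

For (4.16), cover all of $\mathcal B$ and use paths ending at $x_*$, with $D_*$ in place of $D$. Choose the radii so that all translated endpoints lie in a fixed ball $\mathcal B_*$ about $x_*$ on which $U\le\varepsilon/8$. Subtract from $g$ its Lebesgue mean on $\mathcal B_*$. The Poincaré inequality for Lebesgue measure on $\mathcal B_*$ bounds the contribution of the endpoint term in (4.19) by $C_\varepsilon e^{\varepsilon\beta/4}\int|\nabla g|^2$. Thus $\int_{\mathcal B}g^2\le C_\varepsilon e^{(D_*+\varepsilon/2)\beta}\int|\nabla g|^2$, and (4.18) completes the proof. ∎

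**Proposition 11.** Fix $\varepsilon>0$. Let $t$ be large, $r\in[\tau_0,\tau]$, and $g\in C_b^1$ with $\int g^2d\nu_r=1$. Write $\langle\psi\rangle=\int\psi g^2d\nu_r$ and $\mathcal E=\mathcal E_r(g)$. Then
$$\langle U\rangle\le\varepsilon+C_\varepsilon|f_r|^2+\varepsilon T\mathcal E, \tag{4.20}$$
$$r\langle|V_r|\rangle\le\beta(\varepsilon+C_\varepsilon b_r^2)+\varepsilon\mathcal E. \tag{4.21}$$
If $g>0$, then also
$$\langle\ln_+g^2\rangle\le\beta(\varepsilon+C_\varepsilon b_r^2)+10\,\mathcal E. \tag{4.22}$$

*Proof.* By (4.5),
$$\int\big(T|\nabla_yg|^2+|\Sigma_r^{1/2}\nabla_wg|^2\big)d\nu_r\le4\mathcal E. \tag{4.23}$$
For a standard real Gaussian $\xi$, integration by parts gives $\mathbb E[\xi^2h(\xi)^2]\le2\mathbb E h(\xi)^2+4\mathbb E h'(\xi)^2$. Apply this conditionally on $x$. With $\mathcal M=1+\langle|x|^2\rangle+T\mathcal E$, it follows that, for every diagonal matrix $J$,
$$\langle|y|^2\rangle\le C\mathcal M,\qquad\langle|\lambda^\top Jw|^2\rangle\le C|J\lambda|^2\mathcal M. \tag{4.24}$$

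*Proof of (4.20).* Condition $\nu_r$ on
$$\mathsf s=\big(y,\ \Pi w,\ (I-\Pi)(w-\beta\Sigma_r\lambda x)\big).$$
The conditional density of $x$ is proportional to $e^{-\beta\tilde U}$, where
$$\tilde U=U-(f_r+\lambda^\top\Pi w)\cdot x+\tfrac12|\Pi\lambda x|^2+\tfrac12x\cdot\lambda^\top(I-\Pi)(I-\beta\Sigma_r)\lambda x.$$
The quadratic coefficients are $o(1)$ by (4.6). So Lemma 10 applies, with $d=|f_r|+|\lambda^\top\Pi w|$.

The derivative in $x$ at fixed $\mathsf s$ is $\tilde\nabla g=\nabla_xg+\beta\lambda^\top\Sigma_r(I-\Pi)\nabla_wg$. Since $|(I-\Pi)\nabla_wg|^2\le t^\mu\beta\,\Gamma(g)$ and $r\ge t^{1-3\mu}$,
$$t^{1-5\mu}\int|\tilde\nabla g|^2d\nu_r\le C\beta t^{-\mu}\mathcal E=o(T)\,\mathcal E. \tag{4.25}$$
For small $\varepsilon$ we have $e^{(D+\varepsilon)\beta}\le t^{1-5\mu}$. Integrate (4.15) over $\mathsf s$, and use (4.24) with $J=\Pi$. This gives
$$\langle U\rangle\le\varepsilon+C_\varepsilon|f_r|^2+o(1)\mathcal M.$$
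As $\mathcal M\le C(1+\langle U\rangle)+T\mathcal E$, we obtain (4.20) after renaming $\varepsilon$. In particular,
$$\mathcal M\le C(1+|f_r|^2+T\mathcal E). \tag{4.26}$$

*Proof of (4.21).* We have $r|\dot\beta|\le C\beta^2t^{-\mu}=o(1)$. By (4.6), (4.8) and (4.24),
$$r\langle|V_r|\rangle\le o(\beta)(\mathcal M+b_r^2)+\beta b_r\sqrt{\mathcal M}.$$
Now apply (4.26) and Young's inequality.

*Proof of (4.22).* Let $\bar g(x)^2$ be the conditional mean of $g^2$ given $x$. The $x$-marginal of $g^2\nu_r$ has the probability density $\varrho=(2\pi T)^{n/2}\bar g^2e^{-\beta U_r}$. Therefore
$$\langle\ln g^2\rangle=\langle\ln(g^2/\bar g^2)\rangle+\int\varrho\ln\varrho\,dx+\beta\langle U_r\rangle+\frac n2\ln\frac\beta{2\pi}.$$
The Gaussian log-Sobolev inequality [4] states that $\operatorname{Ent}(h^2)\le2\mathbb E|\mathrm{Cov}^{1/2}\nabla h|^2$. With (4.23), it bounds the first term by $8\mathcal E$.

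For the second term we use the Euclidean log-Sobolev inequality [18],
$$\int\varrho\ln\varrho\,dx\le\frac n2\ln\Big(\frac2{\pi en}\int|\nabla\sqrt\varrho|^2dx\Big).$$
By the Cauchy–Schwarz inequality, $|\nabla\bar g|^2$ is at most the conditional mean of $|\nabla_xg+\beta\lambda^\top\Sigma_r\nabla_wg|^2$. So (4.5), (4.23) and (4.26) give
$$\int|\nabla\sqrt\varrho|^2dx\le C\beta\mathcal E+C\beta^2\langle|\nabla U_r|^2\rangle\le C\beta^2(1+b_r^2+\mathcal E).$$
The second term is thus at most $C\ln\beta+b_r^2+\mathcal E$.

By (4.7) and (4.20), the third term is at most $\beta(\varepsilon+C_\varepsilon b_r^2)+\mathcal E$. Finally, Jensen's inequality gives $\langle\ln_+g^2\rangle-\langle\ln g^2\rangle\le\ln(1+\mathcal Z_r)$, which is controlled by (4.7). Since $\ln\beta=o(\beta)$, these bounds prove (4.22) after renaming $\varepsilon$. ∎

### 4.6 Proof of dissipation

**Proposition 12.** Fix $\varepsilon\in(0,1/2]$. Let $t$ be large, $s\in[\tau_1,\tau]$, and $\varphi$ admissible. Put $q(r)=1+\varepsilon(s/r)^{1/80}$. For $r\in[\tau_0,s]$,
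$$\|u_r\|_{L^{q(r)}(\nu_r)}\le2e^{\beta_\tau(\varepsilon/2+C_\varepsilon\bar b_s^{\,2})}\|\varphi\|_{L^{1+\varepsilon}(\nu_s)}. \tag{4.27}$$
If (2.5) holds, then
$$u_0(x_0,y_0,0)\le e^{\beta_\tau(\varepsilon+C_\varepsilon\bar b_s^{\,2})}\|\varphi\|_{L^{1+\varepsilon}(\nu_s)}. \tag{4.28}$$

*Proof.* The exponent $q=q(r)$ lies in the range of Lemma 9. Put
$$I=\int\Psi\,d\nu_r,\qquad I_0=\int u^qd\nu_r,\qquad g=u^{q/2}/\sqrt{I_0},$$
so that $I_0\le I\le2I_0$. Apply Proposition 11 with $\varepsilon'=\varepsilon^2/1000$, and write $\Delta=\beta(\varepsilon'+C_{\varepsilon'}b_r^2)$. By (4.9),
$$\frac d{dr}\frac{\ln I}q=\frac{\dot q}{q^2I}\int(qv-\ln I)\Psi\,d\nu_r+\frac1{qI}\int(\partial_r+L-V_r)\Psi\,d\nu_r,$$
where $q$ is held fixed in the last integral.

We have $qv-\ln I\le\ln_+g^2$ and $\Psi/I\le2g^2$. Also $\dot q=-(q-1)/(80r)$. Hence (4.13), (4.21) and (4.22) give
$$\frac d{dr}\frac{\ln I}q\ge-\frac{q-1}{80q^2r}(20\mathcal E+2\Delta)+\frac{q-1}{2q^2r}\mathcal E-\frac2{qr}(\Delta+\varepsilon'\mathcal E)\ge-\frac{3\Delta}{qr}.$$
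The last step uses $(q-1)/q\ge\varepsilon/2$. Integrate from $r$ to $s$, using $1/q\le\varepsilon^{-1}(r/s)^{1/80}$ and $\beta_r\le2\beta_\tau$. This proves (4.27).

For (4.28), a crude estimate on $[0,\tau_0]$ is enough, because $q(\tau_0)\ge\varepsilon t^{\mu/80}$ is much larger than $R^4$.

Let $\mathcal B_0\subset\mathbb R^{2n}$ be the ball of radius $R^{-2}$ about $(x_0,y_0)$. Start (4.4) at a time $r_0\in(0,1)$, with law $\varpi=\mathrm{Unif}(\mathcal B_0)\otimes\gamma_{r_0}$. Define
$$\Xi=\ln\frac{d\varpi}{d\nu_{r_0}}(\zeta_{r_0})+\int_{r_0}^{\tau_0}V_r(\zeta_r)\,dr.$$
The first term equals $\beta H_{r_0}(\zeta_{r_0})+O(\ln R)$. By (4.10), $\mathbb E[\psi(\zeta_{\tau_0})e^{-\Xi}]\le\int\psi\,d\nu_{\tau_0}$ for all $\psi\ge0$.

We can realise this process with
$$w_r=w_r^0+\int_{r_0}^r\theta_{s'}Ae^{-A(\Theta_r-\Theta_{s'})}\lambda x_{s'}\,ds'.$$
Apply (4.11) with $\Phi_r=\lambda^\top w_r^0+f_r-K(\Theta_r-\Theta_{r_0})x_{r_0}$. Together with (2.5) and (4.2), it shows that $S=\sup_{[r_0,\tau_0]}(|x|+|y|)$ satisfies $\|S\|_p\le R(\ln t)^C\sqrt p$ for all $p\ge2$.

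Let $J$ be the identity or $M_r$. By (4.1) and (4.5), the Gaussian vector $\lambda^\top Jw_r^0$ has variance at most $C\min\{1,\Theta_r\}$. For the same reasons, $|\lambda^\top J(w_r-w^0_r)|\le C\min\{1,\Theta_r\}S$. Thus
$$\|\lambda^\top Jw_r\|_p\le R(\ln t)^C\sqrt p\,\min\{1,\sqrt r\}.$$
The last factor makes the first term of (4.8) integrable at $r=0$. Since $\int|\dot\beta|\le1$ and $\int|\dot f|\le R$, we conclude that
$$\|\Xi\|_p\le R^2(\ln t)^Cp,$$
uniformly in $r_0$. Taking $p=3R$ gives $\mathbb P(\Xi>R^4)\le e^{-3R}$.

By Hölder's inequality, with $q=q(\tau_0)$,
$$\int u_{r_0}d\varpi=\mathbb E\,u_{\tau_0}(\zeta_{\tau_0})\le e^{R^4/q}\|u_{\tau_0}\|_{L^q(\nu_{\tau_0})}+e^{-2R}.$$
As $r_0\to0$, the left side tends to the average of $u_0(\cdot,\cdot,0)$ over $\mathcal B_0$. By (4.12), this average is at least $u_0(x_0,y_0,0)/2$. Since $u_0\ge e^{-R}$ and $R^4/q\to0$, we get $u_0(x_0,y_0,0)\le3\|u_{\tau_0}\|_{L^q(\nu_{\tau_0})}$. Now (4.27) gives (4.28). ∎

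*Proof of Proposition 1.* Let $\chi$ be smooth, with $0\le\chi'\le1$, equal to the identity on $[0,\sqrt R]$ and constant beyond $2\sqrt R$. The function $\varphi=\exp((1-\varepsilon)\beta_\tau\chi(U(x)))$ is admissible for large $t$. By (4.7), with $\varepsilon^2/2$ in place of $\varepsilon$,
$$\int\varphi^{1+\varepsilon}d\nu_\tau\le(2\pi T_\tau)^{n/2}\int e^{\beta_\tau((1-\varepsilon^2)U-U_\tau)}dx\le e^{\beta_\tau(\varepsilon+C_\varepsilon|f_\tau|^2)}.$$
Apply (4.28) with $s=\tau$. Then let $j\to\infty$, as in Section 4.1. ∎

### 4.7 The force left by the past

*Proof of Proposition 2.* We use the original clock and the original kernel. The force in (2.4) is $f_r=h(\ell)$, where $\ell=\Theta_{t_0+r}-\Theta_{t_0}$ and
$$\begin{aligned}h(\ell)={}&K(\Theta_{t_0}+\ell)X_0-\int_0^{t_0}K'(\ell+\Theta_{t_0}-\Theta_s)\theta_sX_s\,ds\\&+G(\Theta_{t_0}+\ell)+\int_{[0,t_0]\times(0,\infty)}\sqrt{2a\theta_sT_s}\,e^{-a(\ell+\Theta_{t_0}-\Theta_s)}B(ds,da).\end{aligned}$$
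For large $t$, we have $\ell\ge r$ and $r|\dot f_r|\le2\ell|h'(\ell)|$. Also $c\le\theta_s\le C(\ln t)^\sigma$ for $s\le t$.

*Case (a).* Realise the process with its auxiliary variable $Z$. Then $h(\ell)=\lambda^\top e^{-A\ell}(Z_{t_0}+\lambda X_{t_0})$. Let $\mathcal G_t=\{|(X,Y,Z)_{t_0}|\le\sqrt R\}$.

The process $Z$ is the sum of the variable $z$ of Lemma 8, with $\Phi=F$ and $z_0=Z_0$, and a centred Gaussian process of bounded variance. The initial state exceeds $e^{\sqrt t}$ in norm with probability $O(e^{-2\sqrt t})$. So the second assertion of Lemma 8 and (4.2) show that $\mathbb P(\mathcal G_t^c)$ decays faster than any power of $t$.

On $\mathcal G_t$, (2.5) holds. For $r\ge\tau_0\ge t^{5/8}$, we also have $b_r\le C\sqrt R\,e^{-c\tau_0}\le k(\sqrt t)$, as required.

*Case (b).* Put $m_p(t)=\sup_{s\le t}\|X_s\|_p$. By (4.11) and (4.2), $m_p(t)\le C(\ln t)^C\sqrt p$. The last two terms of $h$ are centred Gaussian. Using Minkowski's inequality for the first two, we find for $i=0,1$ that
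$$\|h^{(i)}(\ell)\|_p\le m_p(t)\,|k^{(i)}(\ell)|+C\sqrt{p\,k^{(2i)}(2\ell)}.$$
Assumption 2 gives $\ell|k'(\ell)|\le Ck(\ell/2)$ and $k''(2\ell)\le C\min\{\ell^{-1},\ell^{-2}k(\ell)\}$. Since $\tau_0\ge2\sqrt t$, for $r\in[\tau_0,\tau]$ we obtain
$$\|b_r\|_p+\|\bar b_\tau\|_p\le C\Big(k(\sqrt t)\,m_p(t)+\sqrt{p\,k(\sqrt t)}\Big). \tag{4.29}$$
The same estimates, with (4.11) and (4.2), show that
$$\Lambda=\sup_{s\le t}(|X_s|+|Y_s|)+|f_0|+\int_0^\tau|\dot f_r|\,dr$$
satisfies $\|\Lambda\|_p\le(\ln t)^C\sqrt p$. Let $\mathcal G_t$ be the event that (2.5) holds. Its complement is contained in $\{\Lambda>R\}$, whose probability decays faster than any power of $t$.

It remains to remove the logarithm from the bound on $m_p(t)$. Put $\hat U=\min\{U(X_t),\sqrt R\}$. Proposition 1 with $\varepsilon=1/2$, applied conditionally on $\mathcal F_{t_0}$, gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G_t}\exp\big((\hat U/2-1-C\bar b_\tau^{\,2})/T_t\big)\Big]\le1.$$
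Consequently $\|\mathbf 1_{\mathcal G_t}\hat U^{1/2}\|_p\le C(\sqrt p+\|\bar b_\tau\|_p)$.

On $\{\Lambda\le R^{1/5}\}$, the event $\mathcal G_t$ holds and $\hat U=U(X_t)$, so $|X_t|\le C(1+\hat U^{1/2})$. On the complement, $|X_t|\le\Lambda^2R^{-1/5}$, and this variable has $L^p$ norm at most $p$ for large $t$. By (4.29), there is therefore a time $t_1$, independent of $p$, such that
$$\|X_t\|_p\le Cp+Ck(\sqrt t)\,m_p(t)\le Cp+\tfrac12m_p(t),\qquad t\ge t_1.$$
Since $m_p(t)$ is finite and $m_p(t_1)\le C\sqrt p$, it follows that $m_p(t)\le Cp$ for all $t$. Substituting in (4.29) finishes the proof. ∎

## 5 Conclusions

Annealing with the generalised Langevin equation requires neither finitely many auxiliary variables nor exponential loss of memory. Among completely monotone kernels with $K(0)>0$ and finite $K'(0)$, decay to zero is enough for convergence. The condition $K(t)\ln t\to0$ is the exact threshold for retaining the Gibbs upper bound from every initial bath temperature.

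Our lower bound does not cover $D<E\le D_*$, or kernels that decay more slowly than every power. We have also not proved failure for $E<D$ in the presence of long memory. Oscillating kernels, potentials with unbounded Hessian and time discretisations are natural further problems.

## Appendix A. The lower bound

Throughout, the hypotheses of Proposition 3 are in force, and constants may depend on $\delta,\gamma,\gamma'$. Let $\bar\nu_r=\nu_r/\mathcal Z_r$ for $r\in[\tau_0,\tau]$.

Since $|\frac d{dr}|f_r|^2|\le b_r^2/r$, the hypothesis on $b$ gives
$$\sup_{[\tau_0,\tau]}|f_r|+\sup_{[\tau_1,\tau]}\bar b_s+\int_{\tau_0}^\tau b_r\frac{dr}r\le t^{-c}.$$
The right side of (4.6) is also $O(t^{-c})$. By (4.7), $\mathcal Z_r\le e^{o(\beta)}$, and $x$ has sub-Gaussian tails under $\bar\nu_r$, uniformly in $r$ and $t$.

**Lemma 13.** For large $t$, every $g\in C_b^1$ with $\int g\,d\nu_r=0$ satisfies $\int g^2d\nu_r\le5\mathcal E_r(g)$.

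*Proof.* Normalise $\int g^2d\nu_r=1$, and take norms in $L^2(\nu_r)$. Let $g_1$ and $g_2$ be the conditional means of $g$ given $x$ and given $\mathsf s$ respectively, with $\mathsf s$ as in Proposition 11.

The Gaussian Poincaré inequality and (4.23) give $\|g-g_1\|^2\le4\mathcal E$.

To bound $\|g-g_2\|$, fix $\varepsilon$ with $D_*+\varepsilon<(1-5\mu)E$, and take $\eta$ from Lemma 10. Where $|\lambda^\top\Pi w|\le\eta/2$, use (4.16) and (4.25). Elsewhere, bound the conditional variance by the conditional mean of $4\eta^{-2}|\lambda^\top\Pi w|^2g^2$, and use (4.24) and (4.26). Together these give $\|g-g_2\|^2\le o(1)(1+\mathcal E)$.

Under $\bar\nu_r$, the variables $x$ and $\mathsf s$ are almost independent. Indeed, the conditional law of $\mathsf s$ depends on $x$ only through the Gaussian mean $\beta\Sigma_r\Pi\lambda x$. The $\chi^2$ divergence is convex in its second argument. So the divergence of the joint law from the product of its marginals is at most
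$$\mathbb E\exp\big(2\beta|\Pi\lambda|^2|x-x'|^2\big)-1,$$
where $x'$ is an independent copy of $x$. This is $o(1)$, since $\beta|\Pi\lambda|^2\to0$. As $g_1$ and $g_2$ are centred, $\int g_1g_2\,d\nu_r=o(1)$.

Finally,
$$1=\int\big(g(g-g_1)+g_1(g-g_2)+g_1g_2\big)d\nu_r\le2\sqrt{\mathcal E}+o(1)(1+\sqrt{\mathcal E}).$$
Hence $\mathcal E\ge1/5$ for large $t$. ∎

*Proof of Proposition 3.* Write $\beta=\beta_\tau$ and fix a small $\varepsilon>0$. Constants that multiply $\varepsilon$ below do not depend on it.

Choose $\chi\in C_c^\infty(\{U>\delta\})$ with $0\le\chi\le1$, equal to one on a ball where $U<\delta+\varepsilon$. Put $\varphi=\exp(-2\delta\beta(1-\chi(x)))$. This function is admissible. Define $u$ with terminal time $\tau$, and let $\Psi$ be as in Lemma 9 with $q=2$. Set
$$J_r=\int u_r\,d\nu_r,\qquad I_r=\int\Psi\,d\nu_r,\qquad\Upsilon_r=I_r\mathcal Z_r/J_r^2\ge1.$$
By (4.7),
$$J_\tau\ge e^{-(\delta+C\varepsilon)\beta},\qquad\|\varphi\|_{L^{1+\varepsilon}(\nu_\tau)}\le e^{-(\delta-C\varepsilon)\beta}. \tag{A.1}$$

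*Step 1: the effect of $V$ is negligible.* Take $p=\ln t$. By (4.6), (4.8) and the conditional Gaussian structure of $\bar\nu_r$,
$$\|V_r\|_{L^p(\bar\nu_r)}\le(\ln t)^C(t^{-c}+b_r)/r.$$
Each function $\psi\in\{1,u_r,\Psi\}$ satisfies $\sup\psi/\inf\psi\le t^C$. Therefore $\|\psi\|_{L^{p/(p-1)}(\bar\nu_r)}\le C\int\psi\,d\bar\nu_r$. By Hölder's inequality there is a function $\vartheta\ge0$ such that
$$\int|V_r|\psi\,d\nu_r\le\vartheta_r\int\psi\,d\nu_r,\qquad\int_{\tau_0}^\tau\vartheta_r\,dr\le t^{-c}.$$
By (4.9), both $J_r$ and $\mathcal Z_r$ are constant on $[\tau_0,\tau]$ up to a factor $1+o(1)$.

*Step 2: $u$ becomes almost constant.* At $r_*=\varepsilon^{80}\tau$ we have $q(r_*)=2$. So (4.27) and (A.1) give $\Upsilon_{r_*}\le e^{C\varepsilon\beta}\le t^{C\varepsilon}$.

By Lemma 13 and (4.3),
$$I_r-\frac{J_r^2}{\mathcal Z_r}=\int\Big(u_r-\frac{J_r}{\mathcal Z_r}\Big)^2d\nu_r+R^{-3}\int Q(Pu_r)\,d\nu_r\le6\mathcal E_r(u_r).$$
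Together with (4.9), (4.13) and Step 1, this gives
$$\dot\Upsilon_r\ge\frac{\Upsilon_r-1}{12r}-4\vartheta_r\Upsilon_r.$$
Integrate backwards from $r_*$ to $\tau_1$. If $\varepsilon$ is small enough, then for large $t$,
$$\Upsilon_{\tau_1}-1\le C\big((\tau_1/r_*)^{1/12}t^{C\varepsilon}+t^{-c}\big)\le t^{-c'}.$$
Put $\bar u=J_{\tau_1}/\mathcal Z_{\tau_1}$. Then $\bar u\ge e^{-(\delta+C\varepsilon)\beta}$, and Chebyshev's inequality gives $\bar\nu_{\tau_1}(u_{\tau_1}\le\frac34\bar u)\le16t^{-c'}$.

*Step 3: transfer to the process.* Let $\chi_1$ be smooth with values in $[0,1]$, equal to zero on $(-\infty,\frac12]$ and to one on $[\frac34,\infty)$. Put $\varphi_1=\exp(-\beta\chi_1(u_{\tau_1}/\bar u))$. The first inequality in (4.12) gives $|P\ln u_{\tau_1}|\le(\ln t)^C$, so $\varphi_1$ is admissible. Moreover $\varphi_1\le1$ and
$$\int\varphi_1\,d\nu_{\tau_1}\le\mathcal Z_{\tau_1}(16t^{-c'}+e^{-\beta})\le e^{-c\beta}.$$
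Apply (4.28) to $\varphi_1$ at time $s=\tau_1$, with a parameter that is small compared with this last constant $c$. It gives $\mathbb E\varphi_1(\zeta_{\tau_1})\le1/2$ for large $t$. Hence $u_{\tau_1}(\zeta_{\tau_1})>\bar u/2$ with probability at least $1/2$, and
$$\mathbb E\varphi(x_\tau)=\mathbb E\,u_{\tau_1}(\zeta_{\tau_1})\ge\bar u/4\ge e^{-(\delta+C\varepsilon)\beta}.$$
Since $\varphi$ is bounded and continuous, this bound passes to the limit $j\to\infty$ of Section 4.1. Finally, $\mathbb P(U(x_\tau)>\delta)\ge\mathbb E\varphi(x_\tau)-e^{-2\delta\beta}$. Choosing $C\varepsilon<\min\{\alpha,\delta\}$ completes the proof. ∎
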